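# A Short Proof of the Linear Correction Theorem for the Robust Bootstrap

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We give a short proof of the main result (Theorem 5) of Salibián-Barrera (1998). That theorem concerns asymptotically normal M-estimates of location and scale. It gives the limiting distribution of their fixed-weight version and a matrix that corrects its covariance. When five functions built from the scores are uniformly continuous, it also gives a strongly consistent estimate of that matrix.

The first two assertions follow from one exact identity and the central limit theorem, once a missing scale factor is restored. The third follows from one inequality if the M-estimates are strongly consistent and the data have a finite mean, which covers the model of the original report. If either of these two conditions is dropped, a modified estimate of the matrix still converges. The proofs use no Taylor expansion, delta method or uniform law of large numbers.

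## 2 Current state of knowledge

We refer to Salibián-Barrera (1998) as "the report".

### 2.1 Reweighted Estimates of Location and Scale

Let $x_1,x_2,\ldots$ be independent copies of $X\sim F$. Write $E$ for expectation under $F$, and $E_n$ for expectation under the empirical distribution $F_n$. Given scores $\psi,\chi$ and a constant $b\neq0$, put
$$\Psi(u)=\begin{pmatrix}\psi(u)\\ \chi(u)-b\end{pmatrix},\qquad w(u)=\frac{\psi(u)}{u}.$$
So that the weights make sense at a zero residual, we take $\psi(0)=\chi(0)=0$ and give $w(0)$ a finite value.

The M-estimate $\theta_n=(T_n,S_n)^t$, with $S_n>0$, is a solution of
$$E_n\Psi\left(\frac{X-T_n}{S_n}\right)=0 \tag{1}$$
(Huber, 1964). For a distribution $H$, a point $\theta=(t,s)^t$ and $r=(X-t)/s$, define the reweighting step
$$R_H(\theta)=\begin{pmatrix}E_H[w(r)X]\,/\,E_Hw(r)\\[2pt] s\,E_H\chi(r)\,/\,b\end{pmatrix}. \tag{2}$$
Let $\theta_\infty=(T_\infty,S_\infty)^t$ be the limiting value of $\theta_n$. The fixed-weight statistic in equation (36) of the report is
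$$\hat\theta_n=R_{F_n}(\theta_\infty).$$

### 2.2 The Linear Correction

The report compares the limiting distributions of $\hat\theta_n$ and $\theta_n$. It writes $\hat\theta_n$ as a nonlinear function of a three-dimensional sample mean, computes the Jacobian, and applies the delta method. The correction matrix is then written down and checked. Its estimation is referred to a lemma of Serfling (1980, p. 253).

The method later became the fast and robust bootstrap. Salibián-Barrera and Zamar (2002) proved its consistency for regression MM-estimates; see also Salibián-Barrera (2000) and the review by Salibián-Barrera, Van Aelst and Willems (2008). In this literature the correction is $(I-\nabla R)^{-1}$ and comes from a Taylor expansion of the fixed-point equation, as described by Peremans and Van Aelst (2018, Section 3). The convergence proof of Basiri, Ollila and Koivunen (2015), for a large-data variant, uses Donsker classes and Hadamard differentiability.

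Our tools are old ones:

- That a reweighting step is a rescaled score step is familiar from the computation of M-estimates (Huber, 1981, Chapter 7). The report uses this for its known-scale Theorem 4. It also writes out both coordinates in its proof of Theorem 5, before turning to the delta method.
- Bounding an estimated parameter by a shrinking envelope goes back to Wald (1949).
- The median over independent blocks is a device of Nemirovsky and Yudin (1983) and Jerrum, Valiant and Vazirani (1986). Hofstadler and Rudolf (2022) use it to obtain almost sure convergence.
- Resampling scores, which underlies Section 5.3, appears in Hu and Zidek (1995) and Kline and Santos (2012).

## 3 Objectives

We want to prove all three parts of the report's Theorem 5 from the classical limit theorems alone. Three points in the original need attention.

1. The covariance printed in its equation (39) lacks a factor $S_\infty^2$. The factor is needed: the second coordinate of $\hat\theta_n$ is $S_\infty/b$ times an average of values of $\chi$. The correction matrix in the report's proof fits the covariance with this factor restored.

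2. Its delta method argument uses the covariance of a vector that contains the weight $w$. The theorem assumes only a first moment for the weight.

3. Serfling's lemma asks for continuity in the parameter uniformly in $x$. For $f((x-t)/s)$, uniform continuity of $f$ gives this in $t$ but not in $s$. For example, if $f(u)=u$ and $s\ne s'$, then $\sup_x|f(x/s)-f(x/s')|=\infty$.

## 4 Significance

The simplification is to keep the average weight as a scalar divisor and not linearize it. It then needs only the law of large numbers. The three-dimensional mean, its covariance and the Jacobian all disappear, and the correction matrix can be read off. The cited lemma is replaced by a direct argument that is valid for an estimated scale.

Theorem 1 below is the report's theorem in the report's setting, where the errors have finite variance and the estimates converge almost surely. It uses the report's own estimate of the correction. Theorem 2 shows that these two background conditions are not needed for the existence of a strongly consistent estimate.

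## 5 Approach

Put
$$Y=\frac{X-T_\infty}{S_\infty},\qquad \tilde Y=\frac{X-T_n}{S_n},\qquad C=E\left[\Psi(Y)\Psi(Y)^t\right],$$
$$M=E\begin{pmatrix}\psi'(Y)&Y\psi'(Y)\\ \chi'(Y)&Y\chi'(Y)\end{pmatrix},\qquad W=\begin{pmatrix}E\,w(Y)&0\\0&b\end{pmatrix}.$$
The matrix $D$ of the report is $-M/S_\infty$. In this notation its hypotheses are:

- **(A1)** $S_\infty>0$, $E\Psi(Y)=0$, and $C$ is finite.
- **(A2)** $M$ is finite and non-singular, and $\sqrt n(\theta_n-\theta_\infty)\to N_2(0,\Sigma)$ in distribution, where $\Sigma=S_\infty^2M^{-1}C(M^{-1})^t$.
- **(A3)** $0<|E\,w(Y)|<\infty$.

For the third part it adds:

- **(U)** The five functions $\psi'(u)$, $u\psi'(u)$, $\chi'(u)$, $u\chi'(u)$ and $w(u)$ are uniformly continuous on $\mathbb R$.

Let $M_n$ and $W_n$ be $M$ and $W$ with $E_n$ and $\tilde Y$ in place of $E$ and $Y$. The report's estimate of the correction is $A_n=M_n^{-1}W_n$. A statistic whose definition calls for a division by zero, or for the inverse of a singular matrix, is given a fixed arbitrary value.

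### 5.1 The Correction for Location and Scale

Substitute $X=t+sr$ and $r\,w(r)=\psi(r)$ in (2). Whenever $E_Hw(r)\ne0$, this gives the exact identity
$$R_H(\theta)-\theta=s\begin{pmatrix}E_Hw(r)&0\\0&b\end{pmatrix}^{-1}E_H\Psi(r). \tag{3}$$
So $\hat\theta_n$ multiplies the mean score by approximately $S_\infty W^{-1}$, while the covariance in (A2) corresponds to the multiplier $S_\infty M^{-1}$. The correction exchanges one for the other.

**Theorem 1** *Assume (A1) to (A3).*

1. *$\sqrt n(\hat\theta_n-\theta_\infty)\to N_2(0,\Sigma_2)$ in distribution, where $\Sigma_2=S_\infty^2W^{-1}CW^{-1}$.*
2. *The matrix $A=M^{-1}W$ satisfies $\Sigma=A\Sigma_2A^t$.*
3. *Assume also (U) and that $\theta_n\to\theta_\infty$ almost surely. If $E|X|<\infty$, or if the five functions in (U) are bounded, then $A_n\to A$ almost surely.*

**Proof of Theorem 1:**

1. By (3),
$$\sqrt n(\hat\theta_n-\theta_\infty)=S_\infty\begin{pmatrix}E_nw(Y)&0\\0&b\end{pmatrix}^{-1}\sqrt n\,E_n\Psi(Y).$$
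The inverse matrix tends to $W^{-1}$ by the strong law and (A3). The last factor tends in distribution to $N_2(0,C)$ by the central limit theorem and (A1). Slutsky's theorem gives the claim.

2. Since $AW^{-1}=M^{-1}$, we have $A\Sigma_2A^t=S_\infty^2M^{-1}C(M^{-1})^t=\Sigma$.

3. Let $f$ be one of the five functions, and let $\kappa(h)=\sup_{|u-v|\le h}|f(u)-f(v)|$ be its modulus of continuity. Put $\delta_n=(|T_n-T_\infty|+|S_n-S_\infty|)/S_n$. Since $\tilde Y-Y=\{(S_\infty-S_n)Y+T_\infty-T_n\}/S_n$,
$$|f(\tilde Y)-f(Y)|\le\kappa\big(\delta_n(1+|Y|)\big). \tag{4}$$
Splitting an interval into steps of length at most one shows that $\kappa(h)\le(1+h)\kappa(1)$. Also, $\kappa$ is bounded if $f$ is. So $E\,\kappa(1+|Y|)<\infty$ under either hypothesis.

   Almost surely, for each integer $j\geq1$ we eventually have $\delta_n\le1/j$. Hence, by (4) and the strong law,
$$\limsup_{n}E_n|f(\tilde Y)-f(Y)|\le E\,\kappa\big((1+|Y|)/j\big). \tag{5}$$
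The right side tends to zero as $j\to\infty$, by dominated convergence. Since $E_nf(Y)\to Ef(Y)$, we get $E_nf(\tilde Y)\to Ef(Y)$ almost surely. Thus $M_n\to M$, $W_n\to W$ and $A_n\to A$. ∎

The matrix printed in (39) of the report is $\Sigma_2/S_\infty^2$. For that matrix, parts 2 and 3 hold with $S_\infty A$ and $S_nA_n$.

The known-scale result, Theorem 4 of the report, is the first coordinate of the same argument with the scale fixed at 1. The correction is $E\,w(Y)/E\psi'(Y)$. The bound in (4) becomes $\kappa(|T_n-T_\infty|)$, so no moment of $X$ is needed there.

### 5.2 Arbitrary Contamination

A contaminated distribution need not have a mean. The boundedness alternative in Theorem 1 covers this case for the usual smooth scores, namely those that are continuously differentiable and constant on each tail, such as Tukey's bisquare.

For the remaining cases we trim the sample and take a median. This gives the existence statement in the report's part 3 with no background condition.

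**Theorem 2** *Assume only (A1) to (A3) and (U). There are matrices $\bar A_n$, computed from $x_1,\ldots,x_n$ without knowledge of $F$, such that $\bar A_n\to A$ almost surely.*

**Proof of Theorem 2:**

1. Define $B_n$ as $A_n$ was defined, but replace each of the five averages $E_nf(\tilde Y)$ by $E_n[f(\tilde Y)\mathbf 1\{|X|\le n^{1/4}\}]$. On the retained observations $1+|Y|\le cn^{1/4}$, where $c=1+(1+|T_\infty|)/S_\infty$. By (4), the new average differs from $E_nf(Y)$ by at most
$$\kappa\big(cn^{1/4}\delta_n\big)+E_n\big[|f(Y)|\mathbf 1\{|X|>n^{1/4}\}\big].$$
The first term tends to zero in probability, because (A2) gives $\delta_n=O_p(n^{-1/2})$. The expectation of the second tends to zero, because $f(Y)$ is integrable by (A2) and (A3). Hence $B_n\to A$ in probability.

2. Let $k=\lfloor\sqrt n\rfloor$ and split the first $k^2$ observations into $k$ blocks of size $k$. Compute $B_k$ separately on each block, using that block's own M-estimate. Let $\bar A_n$ be the entrywise median of these $k$ independent matrices.

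   Fix an entry and $\varepsilon>0$. Let $p_k$ be the probability that this entry of $B_k$ misses the corresponding entry of $A$ by more than $\varepsilon$. By step 1, $p_k\to0$. The median can miss by more than $\varepsilon$ only if at least half of the blocks do. This has probability at most $2^kp_k^{k/2}$, which is at most $2^{-k}$ once $p_k\le1/16$. Since $\bar A_n$ depends on $n$ only through $k$, the Borel–Cantelli lemma over $k$ gives the result. ∎

### 5.3 Robust Bootstrap

The report leaves open whether its bootstrap remains valid when the weights are evaluated at $\theta_n$ and not at $\theta_\infty$. Salibián-Barrera and Zamar (2002) answered the corresponding question for regression MM-estimates. For the estimates (1), the answer also follows from (3) and (4). This subsection is not needed for Theorems 1 and 2.

Let $F_n^*$ be the empirical distribution of a bootstrap sample of size $n$, let $E_n^*$ be its expectation, and put $\hat\theta_n^*=R_{F_n^*}(\theta_n)$. We use the bootstrap central limit theorem of Bickel and Freedman (1981): if $h$ is vector valued and $E\|h(X)\|^2<\infty$, then for almost every sample sequence the conditional law of $\sqrt n(E_n^*-E_n)h(X)$ converges to $N(0,\operatorname{Cov}h(X))$.

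**Corollary 3** *Assume (A1) to (A3) and (U). Assume that, almost surely, $\theta_n\to\theta_\infty$ and (1) holds for all large $n$. Suppose that $EX^2<\infty$, or that $\psi$, $\chi$ and the five functions in (U) are bounded. Then, for almost every sample sequence, the conditional law of $\sqrt n\,A_n(\hat\theta_n^*-\theta_n)$ converges to $N_2(0,\Sigma)$.*

**Proof of Corollary 3:**

A uniformly continuous function grows at most linearly. Applied to $u\psi'(u)$ and $u\chi'(u)$, this shows that the continuous functions $\psi'$ and $\chi'$ are bounded. Therefore $w$ is bounded and $\Psi$ is Lipschitz.

Put $\Delta=\Psi(\tilde Y)-\Psi(Y)$. Apply (4) to $\psi$ and $\chi$ and square it. Under either hypothesis $E\,\kappa(1+|Y|)^2<\infty$, so the argument in (5) gives $E_n\|\Delta\|^2\to0$ almost surely. By (1),
$$\sqrt n\,E_n^*\Psi(\tilde Y)=\sqrt n(E_n^*-E_n)\Psi(Y)+\sqrt n(E_n^*-E_n)\Delta .$$
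Conditionally on the data, the first term tends in distribution to $N_2(0,C)$, and the second has second moment at most $E_n\|\Delta\|^2$.

The average $E_n^*w(\tilde Y)$ has conditional mean $E_nw(\tilde Y)\to E\,w(Y)$ and conditional variance at most $\sup w^2/n$. So (3), with $H=F_n^*$ and $\theta=\theta_n$, and Slutsky's theorem give the conditional limit $N_2(0,\Sigma_2)$ for $\sqrt n(\hat\theta_n^*-\theta_n)$. Parts 2 and 3 of Theorem 1 complete the proof. ∎

### 5.4 Challenges

a) We do not claim that the untrimmed matrix $A_n$ converges when $E|X|=\infty$ and $u\psi'(u)$ or $u\chi'(u)$ is unbounded. The report's theorem asserts only that some strongly consistent sequence exists, and Theorem 2 supplies one. That sequence is not affine invariant and is not proposed for practical use.

b) As in the report's Theorem 5, the asymptotic normality of $\theta_n$ is a hypothesis and the model is location-scale. The regression results cited in Section 2.2 are not reproved here, and we have not compared their proofs with ours line by line.
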